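\documentclass[12pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cC}{\mathscr C}

\begin{document}

\title{A short existence proof for the interim core of concave games and exchange economies with finite information partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Askoura's theorem that the \emph{interim} core of a normal form game is nonempty. The setting has finitely many players, finite information partitions and compact convex action sets in separable Banach spaces. Utilities are measurable, nonnegative and integrably bounded, and are concave and upper semicontinuous in actions. The proof does not use balanced games, Scarf's theorem or the K-K-M-S theorem. We apply Brouwer's theorem to one explicit map of a cube, whose coordinates are weights on finitely many objections. No feasibility constraint is imposed on the weights, because every fixed point turns out to be feasible. The argument covers \emph{ex post} and \emph{interim} contract delivery, as well as the corresponding exchange economies. It does not need the reflexivity assumed in the original theorem.
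\end{abstract}

\noindent\textbf{Keywords:} interim core; weak-core; $\alpha$-core; incomplete information; exchange economies; Brouwer's theorem.

\noindent JEL Classification codes: C62; C71.

\section{Introduction}

We give a direct proof of the main existence theorem of \citet{ASK19}, the corrected version of \citet{ASK15}. The theorem concerns normal form games in which each player's information is a finite partition of the states, as in \citet{WIL78}. A coalition blocks a strategy profile when, on an event that is common knowledge among its members, it can guarantee each of them a gain in conditional expected utility. The guarantee must hold against every reply of the other players, as in the $\alpha$-core \citep{AUM61}, and with a positive margin, as in the weak-core \citep{WEB81}. For compact convex action sets and nonnegative, integrably bounded, concave and upper semicontinuous utilities, the theorem asserts that some profile is unblocked.

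\bigskip
The usual approach to such results is due to \citet{SCA71}. One builds a game in characteristic function form, shows that it is balanced, and invokes the core existence theorem of \citet{SCA67}. Askoura follows this approach, so most of the work in that proof is done by Scarf's theorem. The latter has been reproved several times. \citet{SHA73} deduced it from the K-K-M-S covering theorem, for which \citet{KY94} and \citet{HER97} gave short proofs from Brouwer's theorem. Other derivations are due to \citet{SV91}, \citet{ZHO94} and, recently, \citet{BLU26}. For the $\alpha$-core with nonordered preferences, see \citet{KAJ92} and \citet{MY26}. A short argument proposed by \citet{SG22} is discussed in Section~\ref{COMP}.

\bigskip
In this paper we show that concavity makes the passage through balanced games unnecessary. By compactness, it is enough to deal with finitely many objections. Give each objection a weight, and credit each participant with the weighted sum of the payoffs promised to him. Raise the weight of an objection if it promises all its participants more than their credit, and lower it if it promises one of them less. At a fixed point, nobody's credit exceeds what any objection of positive weight promises him. This forces his weights to sum to at most one. The objections can therefore be mixed into a single feasible profile, and none of them succeeds against it.

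Two ingredients are taken from the earlier proofs: Wilson's treatment of a player and one of his information cells as a separate agent, and Scarf's (1971) way of mixing coalitional strategies. The statement of our Lemma~\ref{WEIGHTS} also follows from the fractional stable matching theorem that \citet{AF03} derived from Scarf's lemma. Its stability condition is the hypergraph form of the one studied by \citet{CFKV19}. Writing a complementarity problem as a fixed point problem is standard \citep{EAV71}. Our contribution is the choice of a complementarity problem whose solutions are automatically feasible, which reduces the proof of the lemma to a few lines. We have not seen this argument elsewhere.

\bigskip
Section~\ref{EXPOST} treats \emph{ex post} contract delivery, and Section~\ref{NFG} contains the whole proof of the main theorem. Section~\ref{INTERIM} treats \emph{interim} delivery and ends with a comparison of proofs. Section~\ref{SHARE} comments on information sharing. Theorems 1--4 are numbered as in \citet{ASK19}.

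\section{\emph{Ex post} contract delivery}\label{EXPOST}

Throughout, $(\Omega,\cF,\mu)$ is a probability space and $N=\{1,\dots,n\}$ is the set of players. A coalition is a nonempty subset $S$ of $N$, and $-S=N\setminus S$. Events and functions that agree almost everywhere are identified. The information field $\cF_i$ of player $i$ is generated by a finite partition $\cP_i\subset\cF$ of $\Omega$ into cells of positive probability.

A \emph{common knowledge event} for $S$ is an event $F\in\bigcap_{i\in S}\cF_i$ with $\mu(F)>0$.\footnote{Positivity of $\mu(F)$ is implicit in \citet{ASK19}: on a null event every profile would be blocked vacuously.} Put
\[
J=\{(i,K): i\in N,\ K\in\cP_i\},\qquad
T(S,F)=\{(i,K)\in J: i\in S,\ K\subset F\}.
\]
The set $J$ is finite. If $F$ is a common knowledge event for $S$, then $F$ is a union of cells of $\cP_i$ for each $i\in S$, so $T(S,F)$ is nonempty.

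Besides elementary integration theory, we use two textbook facts.
\begin{itemize}
\item Every continuous map of $[0,1]^m$ into itself has a fixed point (Brouwer).
\item Every bounded, closed and convex subset of a Hilbert space is weakly compact.
\end{itemize}

\subsection{Normal form games}\label{NFG}

The action set $A_i$ of player $i$ is a nonempty compact convex subset of a separable Banach space $X_i$. It carries its Borel $\sigma$-field, and $A=\prod_iA_i$. The utility $u_i:A\times\Omega\to\R_+$ is jointly measurable, and $u_i(a,w)\le b(w)$ for some integrable function $b$.

With \emph{ex post} delivery, the strategy set $\cA_i$ consists of all $\cF$-measurable maps $\Omega\to A_i$. Write $\cA_S=\prod_{i\in S}\cA_i$ and $\cA=\cA_N$, and let $U_i(x)(w)=u_i(x(w),w)$ for $x\in\cA$. Call this game $G$.

\begin{definition}[\citealp{ASK19}]\label{CORE}
A profile $x\in\cA$ is blocked if there are a coalition $S$, a common knowledge event $F$ for $S$, a number $\varepsilon>0$ and $y_S\in\cA_S$ such that, for all $i\in S$ and all $z_{-S}\in\cA_{-S}$,
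\[
E(U_i(y_S,z_{-S})\mid\cF_i)>E(U_i(x)\mid\cF_i)+\varepsilon\quad\text{a.e. on }F.
\]
The unblocked profiles form the \emph{interim} core of $G$.
\end{definition}

The fixed point argument is contained in the following lemma. In its application, $v^t_j$ is the payoff that objection $t$ promises to $j$.

\begin{lemma}\label{WEIGHTS}
Let $T_1,\dots,T_m$ be nonempty subsets of $J$, not necessarily distinct, and let $v^t_j>0$ for $j\in T_t$. For $j\in J$ and $\delta\in[0,1]^m$, put
\[
R_j=\{t:j\in T_t\},\qquad p_j(\delta)=\sum_{t\in R_j}\delta_tv^t_j.
\]
There is $\delta\in[0,1]^m$ such that
\begin{itemize}
\item[(a)] every $T_t$ contains some $j$ with $p_j(\delta)\ge v^t_j$;
\item[(b)] $\sum_{t\in R_j}\delta_t\le1$ for every $j\in J$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r_t(\delta)=\max_{j\in T_t}p_j(\delta)/v^t_j$. Since $r_t(\delta)\ge\delta_t$, the continuous map
\[
\delta\longmapsto\Big(\max\{0,\ \delta_t+1-r_t(\delta)\}\Big)_{t=1}^m
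\]
sends $[0,1]^m$ into itself. At a fixed point $\delta$ we have $r_t(\delta)\ge1$ for every $t$, with equality if $\delta_t>0$. The inequality is (a). The equality gives $\delta_tp_j(\delta)\le\delta_tv^t_j$ for all $t\in R_j$. Summing over $R_j$,
\[
p_j(\delta)\sum_{t\in R_j}\delta_t\le p_j(\delta).
\]
This proves (b) if $p_j(\delta)>0$. If $p_j(\delta)=0$, then $\delta_t=0$ for all $t\in R_j$.
\end{proof}

\begin{theorem}\label{MAIN}
If every $u_i(\cdot,w)$ is concave and upper semicontinuous, then $G$ has a nonempty \emph{interim} core.
\end{theorem}

\begin{proof}
We may assume that $0\in A_i\subset\ell_2$. Indeed, by separability some sequence $(f_q)$ in the unit ball of $X_i^*$ separates points. The map $a\mapsto(2^{-q}f_q(a))_{q\ge1}$ into $\ell_2$ is linear, continuous and injective, hence a homeomorphism on the compact set $A_i$. Replacing $A_i$ by a translate of its image affects neither the hypotheses nor the conclusion.

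For $j=(i,K)\in J$ and $x\in\cA$, put
\[
g_j(x)=\int_Ku_i(x(w),w)\,d\mu .
\]
This function is nonnegative and concave, and depends only on the restriction of $x$ to $K$. On $K$ we have $E(U_i(x)\mid\cF_i)=g_j(x)/\mu(K)$.

An \emph{objection} $(S,F,y_S,v)$ consists of a coalition $S$, a common knowledge event $F$ for $S$, a strategy $y_S\in\cA_S$ and numbers $v_j>0$ such that
\begin{equation}\label{OBJ}
g_j(y_S,z_{-S})\ge v_j\qquad\text{for all }j\in T(S,F)\text{ and }z_{-S}\in\cA_{-S}.
\end{equation}
Say that $x$ \emph{answers} the objection if $g_j(x)\ge v_j$ for some $j\in T(S,F)$. If $x$ is blocked, then the numbers $v_j=g_j(x)+\varepsilon\mu(K)$, for $j=(i,K)\in T(S,F)$, define an objection that $x$ does not answer. It is thus enough to find a profile that answers all objections.

\medskip
\emph{Step 1: reduction to finitely many objections.} Each set $\{x\in\cA:g_j(x)\ge c\}$ is bounded and convex in the Hilbert space $L_2(\mu;(\ell_2)^n)$. It is also closed. If a sequence in it converges to $x$, then a subsequence $(x^q)$ converges a.e. Hence $x\in\cA$, and Fatou's lemma (using the bound $b$) and upper semicontinuity give
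\[
c\le\limsup_q g_j(x^q)\le\int_K\limsup_q u_i(x^q(w),w)\,d\mu\le g_j(x).
\]
These sets are therefore weakly compact. The profiles answering a given objection form a finite union of them. By the finite intersection property, it suffices to answer any finite family of objections.

\medskip
\emph{Step 2: mixing the objections.} Let $(S_t,F_t,y^t_{S_t},v^t)$, $t=1,\dots,m$, be objections, and take $\delta$ from Lemma~\ref{WEIGHTS} with $T_t=T(S_t,F_t)$. Put $\theta^t_k=\delta_t\chi_{F_t}$ for $k\in S_t$, where $\chi$ denotes an indicator function. For $k\notin S_t$, put $\theta^t_k=0$ and $y^t_k=0$. On a cell $K\in\cP_k$, the function $\theta^t_k$ equals $\delta_t$ if $(k,K)\in T_t$, and $0$ otherwise. Thus $\sum_t\theta^t_k\le1$ by (b). Since $A_k$ is convex and contains $0$,
\[
x_k=\sum_t\theta^t_ky^t_k\qquad(k\in N)
\]
defines a profile $x\in\cA$. By (a), it answers all $m$ objections once we show that $g_j(x)\ge p_j(\delta)$ for every $j$.

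Fix $j=(i,K)$ and put
\[
z_k=\frac{\sum_{t\notin R_j}\theta^t_ky^t_k}{1-\sum_{t\in R_j}\theta^t_k}\qquad(k\in N).
\]
Where the denominator vanishes, so does the numerator, and we set $z_k=0$. The weights in the numerator sum to at most the denominator, so $z\in\cA$. By construction, $x_k=z_k+\sum_{t\in R_j}\theta^t_k(y^t_k-z_k)$. Since $K\subset F_t$ for $t\in R_j$, this says that
\[
x=\sum_{t\in R_j}\delta_t\,(y^t_{S_t},z_{-S_t})+\Big(1-\sum_{t\in R_j}\delta_t\Big)z\qquad\text{on }K.
\]
By (b), the right side is a convex combination. Concavity, \eqref{OBJ} and $g_j(z)\ge0$ now give $g_j(x)\ge\sum_{t\in R_j}\delta_tv^t_j=p_j(\delta)$.
\end{proof}

\begin{remark}
The original theorem also assumes that $X_i$ is reflexive, which we did not use. The proof applies as well if $A_i$ is only weakly compact. The embedding in $\ell_2$ is weak-to-norm continuous on bounded sets, and the weak and norm topologies of $A$ have the same Borel sets and the same upper semicontinuous concave functions.
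\end{remark}

\subsection{Exchange economies}\label{ECON}

Now player $i$ has consumption set $\R^l_+$, an $\cF$-measurable endowment $e_i:\Omega\to\R^l_+$, and a jointly measurable utility $\psi_i:\R^l_+\times\Omega\to\R_+$ bounded by an integrable function of the state. Let $\cC_S$ be the set of families $(y_i)_{i\in S}$ of $\cF$-measurable maps $\Omega\to\R^l_+$ with $\sum_{i\in S}y_i=\sum_{i\in S}e_i$. Write $\Psi_i(x_i)(w)=\psi_i(x_i(w),w)$, and call this economy $\cE$.

\begin{definition}[\citealp{ASK19}]\label{ECORE}
An allocation $x\in\cC_N$ is blocked if there are a coalition $S$, a common knowledge event $F$ for $S$ and $y_S\in\cC_S$ such that, for all $i\in S$,
\[
E(\Psi_i(y_i)\mid\cF_i)>E(\Psi_i(x_i)\mid\cF_i)\quad\text{a.e. on }F.
\]
The unblocked allocations form the \emph{interim} core of $\cE$.
\end{definition}

\begin{theorem}\label{EXCH}
If every $\psi_i(\cdot,w)$ is concave and upper semicontinuous, then $\cE$ has a nonempty \emph{interim} core.
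\end{theorem}

\begin{proof}
For $j=(i,K)$, put $g_j(x_i)=\int_K\Psi_i(x_i)\,d\mu$. An objection now has $y_S\in\cC_S$ and $v_j=g_j(y_i)>0$ for all $j=(i,K)\in T(S,F)$. An allocation $x$ answers it if $g_j(x_i)\ge v_j$ for one such $j$. If $y_S$ blocks $x$ on $F$, then $g_j(y_i)>g_j(x_i)\ge0$ throughout $T(S,F)$, so $x$ fails to answer an objection.

Let $\bar e=\sum_ie_i$ and $d\nu=(1+\|\bar e\|^2)^{-1}d\mu$. The measures $\mu$ and $\nu$ have the same null sets. Every allocation satisfies $0\le x_i\le\bar e$, so $\cC_N$ is bounded in $L_2(\nu;\R^{ln})$. It is also convex and closed under a.e. limits. Step~1 therefore applies in this Hilbert space.

Given finitely many objections, take $\delta$ and $\theta^t_k$ as in Step~2 and put
\[
x_k=e_k+\sum_{t:\,k\in S_t}\theta^t_k(y^t_k-e_k).
\]
For $j=(k,K)$, the restriction of $x_k$ to $K$ is a convex combination of $e_k$ and the $y^t_k$, $t\in R_j$, in which $y^t_k$ has weight $\delta_t$. Hence $x_k\ge0$ and $g_j(x_k)\ge p_j(\delta)$. Moreover,
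\[
\sum_k(x_k-e_k)=\sum_t\delta_t\chi_{F_t}\sum_{k\in S_t}(y^t_k-e_k)=0.
\]
So $x\in\cC_N$, and by (a) it answers all the given objections.
\end{proof}

\section{\emph{Interim} contract delivery}\label{INTERIM}

When contracts are carried out before the state is revealed, a player can condition only on his own information. Let $G_I$ be the game of Section~\ref{NFG} with every strategy of player $i$ required to be $\cF_i$-measurable. Its \emph{interim} core is given by Definition~\ref{CORE}, with this requirement imposed on $x$, $y_S$ and $z_{-S}$.

\begin{theorem}
If every $u_i(\cdot,w)$ is concave and upper semicontinuous, then $G_I$ has a nonempty \emph{interim} core.
\end{theorem}

\begin{proof}
Follow the proof of Theorem~\ref{MAIN} with the restricted strategy sets. Constancy on the cells of $\cP_k$ is preserved by convex combinations and a.e. limits, so Step~1 holds. In Step~2 the functions $\theta^t_k$ and $y^t_k$ are $\cF_k$-measurable, and hence so are $x_k$ and $z_k$.
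\end{proof}

\subsection{Exchange economies}

Let $\cE_I$ be the economy of Section~\ref{ECON} with $e_i$, and all consumption plans of player $i$ in Definition~\ref{ECORE}, required to be $\cF_i$-measurable.

\begin{theorem}
If every $\psi_i(\cdot,w)$ is concave and upper semicontinuous, then $\cE_I$ has a nonempty \emph{interim} core.
\end{theorem}

\begin{proof}
Follow the proof of Theorem~\ref{EXCH}. The restricted set of allocations is still convex and closed under a.e. limits. The plan $x_k$ constructed there is $\cF_k$-measurable because $e_k$, $\theta^t_k$ and $y^t_k$ are.
\end{proof}

\subsection{Comparison with earlier proofs}\label{COMP}

\begin{itemize}
\item[1.] \citet{ASK19} constructs an auxiliary normal form game and then a characteristic function game, checks the hypotheses of Scarf's theorem, and transfers a core point back. Inserting one of the short proofs of Scarf's theorem cited in the introduction leaves all these steps in place, and adds the derivation of that theorem from a covering or fixed point theorem. Here the characteristic function, its regularity properties and Scarf's theorem are together replaced by Lemma~\ref{WEIGHTS}. Only the mixing identity of Step~2 remains from the verification of balancedness.

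\item[2.] The original proof takes compactness and semicontinuity from results on weak compactness in Bochner $L_1$ spaces \citep{ULG91,DRS93}. The classical embedding of a compact convex set in $\ell_2$ \citep[see][]{KLE55} lets us use only the weak compactness of bounded closed convex sets in a Hilbert space.

\item[3.] The preprint of \citet[Theorem~3.1]{SG22} proposes a short proof of $\alpha$-core existence from Browder's fixed point theorem. It assigns to $x$ the convex hull of the profiles through which the lexicographically first blocking coalition blocks $x$, and argues that this correspondence has open lower sections. As written, that step has a gap, since the selected coalition can change near $x$. For example, let $u_i(x)=x_i$ on $[0,1]^2$. At $(1,0)$ the selected coalition is $\{2\}$, and the image contains $(0,1)$. At $(1-\eta,0)$, for any small $\eta>0$, it is $\{1\}$, and the image does not contain $(0,1)$.

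\item[4.] Our argument bounds a payoff below by an average of promised payoffs, so it relies on the concavity assumed in Theorems 1--4. We do not claim a new proof of Scarf's theorems for general balanced games or quasi-concave utilities.
\end{itemize}

\section{Comment on information sharing}\label{SHARE}

\citet[Section~4]{ASK19} also defines an \emph{interim} fine core, in which player $i$ negotiates with a fixed field $H_i$ obtained by sharing information. When $H_i\subset\bigvee_{k\in N}\cF_k$, this field is generated, up to null sets, by a finite partition into cells of positive probability. Under the hypotheses of Theorem~\ref{MAIN}, that core is therefore nonempty by the same proof, with $H_i$ in place of $\cF_i$.

\begin{thebibliography}{99}

\bibitem[Aharoni and Fleiner(2003)]{AF03}
R. Aharoni and T. Fleiner. On a lemma of Scarf. \emph{Journal of Combinatorial Theory, Series B}, 87:72--80, 2003.

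\bibitem[Askoura(2015)]{ASK15}
Y. Askoura. An interim core for normal form games and exchange economies with incomplete information. \emph{Journal of Mathematical Economics}, 58:38--45, 2015.

\bibitem[Askoura(2019)]{ASK19}
Y. Askoura. An interim core for normal form games and exchange economies with incomplete information: a correction. arXiv:1903.09867, 2019.

\bibitem[Aumann(1961)]{AUM61}
R. J. Aumann. The core of a cooperative game without side payments. \emph{Transactions of the American Mathematical Society}, 98:539--552, 1961.

\bibitem[Bludov(2026)]{BLU26}
M. V. Bludov. Linear duality and its nonlinear extension via topological covering theorems. arXiv:2611.24179, 2026.

\bibitem[Caragiannis et~al.(2019)]{CFKV19}
I. Caragiannis, A. Filos-Ratsikas, P. Kanellopoulos and R. Vaish. Stable fractional matchings. arXiv:1902.06698, 2019.

\bibitem[Diestel et~al.(1993)]{DRS93}
J. Diestel, W. M. Ruess and W. Schachermayer. Weak compactness in $L^1(\mu,X)$. \emph{Proceedings of the American Mathematical Society}, 118:447--453, 1993.

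\bibitem[Eaves(1971)]{EAV71}
B. C. Eaves. On the basic theorem of complementarity. \emph{Mathematical Programming}, 1:68--75, 1971.

\bibitem[Herings(1997)]{HER97}
P. J.-J. Herings. An extremely simple proof of the K-K-M-S theorem. \emph{Economic Theory}, 10:361--367, 1997.

\bibitem[Kajii(1992)]{KAJ92}
A. Kajii. A generalization of Scarf's theorem: an $\alpha$-core existence theorem without transitivity or completeness. \emph{Journal of Economic Theory}, 56:194--205, 1992.

\bibitem[Klee(1955)]{KLE55}
V. L. Klee. Some topological properties of convex sets. \emph{Transactions of the American Mathematical Society}, 78:30--45, 1955.

\bibitem[Krasa and Yannelis(1994)]{KY94}
S. Krasa and N. C. Yannelis. An elementary proof of the Knaster--Kuratowski--Mazurkiewicz--Shapley theorem. \emph{Economic Theory}, 4:467--471, 1994.

\bibitem[Martins-da-Rocha and Yannelis(2026)]{MY26}
V. F. Martins-da-Rocha and N. C. Yannelis. Nonemptiness of the alpha-core. \emph{Journal of Public Economic Theory}, 28(1):e70097, 2026.

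\bibitem[Scarf(1967)]{SCA67}
H. E. Scarf. The core of an $N$ person game. \emph{Econometrica}, 35:50--69, 1967.

\bibitem[Scarf(1971)]{SCA71}
H. E. Scarf. On the existence of a cooperative solution for a general class of $N$-person games. \emph{Journal of Economic Theory}, 3:169--181, 1971.

\bibitem[Shapley(1973)]{SHA73}
L. S. Shapley. On balanced games without side payments. In T. C. Hu and S. M. Robinson, editors, \emph{Mathematical Programming}, pages 261--290. Academic Press, 1973.

\bibitem[Shapley and Vohra(1991)]{SV91}
L. S. Shapley and R. Vohra. On Kakutani's fixed point theorem, the K-K-M-S theorem and the core of a balanced game. \emph{Economic Theory}, 1:108--116, 1991.

\bibitem[Song and Guo(2022)]{SG22}
Q.-Q. Song and M. Guo. On existence of $\alpha$-core solutions for games with finite or infinite players. arXiv:2211.03112, 2022.

\bibitem[\"Ulger(1991)]{ULG91}
A. \"Ulger. Weak compactness in $L^1(\mu,X)$. \emph{Proceedings of the American Mathematical Society}, 113:143--149, 1991.

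\bibitem[Weber(1981)]{WEB81}
S. Weber. Some results on the weak core of a non-side-payment game with infinitely many players. \emph{Journal of Mathematical Economics}, 8:101--111, 1981.

\bibitem[Wilson(1978)]{WIL78}
R. Wilson. Information, efficiency, and the core of an economy. \emph{Econometrica}, 46:807--816, 1978.

\bibitem[Zhou(1994)]{ZHO94}
L. Zhou. A theorem on open coverings of a simplex and Scarf's core existence theorem through Brouwer's fixed point theorem. \emph{Economic Theory}, 4:473--477, 1994.

\end{thebibliography}

\end{document}
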